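# Best and Worst Sources for the Collision Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among all sources with a given collision probability, which one makes the collision estimator least accurate? We show that one source is the worst for every sample size and every convex loss: it has one heavy symbol and is flat elsewhere. A nearly uniform source is the best in the same sense. This holds for collisions of every order and for every alphabet size, and it extends to sources with a min-entropy constraint. It follows from a comparison theorem that turns a third-order majorization between sources into the convex order between their collision counts.

As an application, we determine the worst-case tail probabilities of the estimator up to a constant factor, where earlier bounds lose a constant factor in the exponent. For testing pairwise collision probability, counting collisions comes within factors $8$ and $e$ of the two error probabilities of any test.

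**Keywords:** collision estimation, Rényi entropy, convex order, majorization.

## 1 Introduction

### 1.1 Collision Estimation

Entropy assessment and uniformity testing both rely on the probability that independent draws from a source coincide. Fix an integer $k\ge2$ and write $d=k-1$ throughout. The collision probability of order $k$ of a distribution $p$ is
$$Q=Q(p)\triangleq\sum_x p_x^k .$$
Let $S_x$ be the number of occurrences of $x$ among $n\ge k$ iid samples, also called the load of bin $x$. The collision count and the collision estimator are
$$C_p\triangleq\sum_x\binom{S_x}{k},\qquad \tilde Q_p\triangleq C_p\Big/\binom nk .$$

The estimator is unbiased, but $Q$ does not determine its accuracy. For example, Skorski's tail bound for $k=2$ [16] also involves $\sum_xp_x^3$ and $\max_xp_x$. We ask whether sources with the same $Q$ can be ranked exactly, and which of them are the best and the worst.

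We use the *convex order*: $V\le_{cx}W$ means that $\mathbf Ef(V)\le\mathbf Ef(W)$ for all convex $f:\mathbb R\to\mathbb R$. It compares all absolute central moments of order at least one, and the whole moment generating function, with no loss of constants.

### 1.2 Our Contribution

**Theorem 1 (Extremal Sources).** *Let $\mathcal P$ be the class of distributions on $m$ symbols with collision probability $Q$ and all masses at most $h\le1$. If $\mathcal P$ is nonempty, it contains distributions*
$$p^\flat=(u',\dots,u',v',0,\dots,0),\qquad p^\sharp=(h,\dots,h,u,v,\dots,v),$$
*where $u'\ge v'$, $h\ge u\ge v$, and blocks may be empty. For every $p\in\mathcal P$ and every $n\ge k$,*
$$\tilde Q_{p^\flat}\le_{cx}\tilde Q_p\le_{cx}\tilde Q_{p^\sharp}.$$
*In particular, when $h=1$ the worst source is $(u,v,\dots,v)$.*

This is a consequence of a comparison between arbitrary sources. For $t\ge0$ let $\Lambda_p(t)\triangleq\#\{x:p_x>t\}$, so that $\int\Lambda_p=1$ and $\int t^d\Lambda_p(t)\,dt=Q(p)/k$. Write $p\preceq q$ if
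$$\int_0^1\phi(t^d)\Lambda_p(t)\,dt\le\int_0^1\phi(t^d)\Lambda_q(t)\,dt\quad\text{for all convex }\phi. \tag{1}$$
This forces $Q(p)=Q(q)$. For $k=2$ it is third-order majorization: $Q(p)=Q(q)$ and $\sum_x(p_x-t)_+^2\le\sum_x(q_x-t)_+^2$ for all $t\ge0$.

**Theorem 2 (Comparison of Sources).** *If $p$ and $q$ have finite support and $p\preceq q$, then $\tilde Q_p\le_{cx}\tilde Q_q$ for every $n\ge k$.*

**Remark (Intuition: the linear term).** The linear part of $\tilde Q_p-Q$ is $\frac kn\sum_i(p_{X_i}^d-Q)$, where $X_i$ are the samples. Also, $\Lambda_p$ is the density of $Up_X$, where $X\sim p$ and $U$ is independent and uniform on $[0,1]$. Hence $p_X^d\le_{cx}q_Y^d$, for $Y\sim q$, implies $p\preceq q$. So a convex ordering of the summands of the linear part orders the entire estimator. This holds even for sparse samples, where the linear part is negligible.

Letting the alphabet grow gives a bound that depends only on $Q$.

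**Corollary 3 (Binomial Domination).** *For every discrete $p$,*
$$C_p\le_{cx}\binom Bk,\qquad B\sim\mathsf{Binom}(n,Q^{1/k}).$$
*The right side is a limit in distribution of collision counts of sources with the same $Q$.*

#### 1.2.1 Related Work

Variance bounds for the estimator underlie work on uniformity testing [7] and Rényi entropy estimation [1, 2]. Exponential bounds for $k=2$ appear in [16]; see [8] for general U-statistics. The strongest bound we know for all orders is due to Skórski [17]. It is a Bernstein-type inequality for $C_p^{1/k}$, and it gives the minimax sample complexity up to absolute constants. These results do not identify extremal sources, and their tail bounds lose constants in the exponent.

Ordinary majorization of sources orders collision counts stochastically [14, 6], but it cannot compare two sources with the same $Q$ unless one is a rearrangement of the other. Wiener [18] gave tight bounds, in terms of $Q$, on the probability of seeing no pairwise collision. Schulte-Geers [15] studied waiting times for multicollisions. In our terms both concern the single convex function $(1-C_p)_+$. The model for our type of statement is Hoeffding's theorem that the binomial is extremal among sums of independent indicators with a given mean [10].

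The shapes $p^\flat$ and $(u,v,\dots,v)$ are known extremizers of *additive* functionals $\sum_x\Phi(p_x)$, such as Shannon entropy, when a power sum is fixed. See Harremoës and Topsøe [9] and Cîrtoaje [5]. Brady [4] showed that monotonicity under third-order majorization reduces to a differential inequality in three variables. Sections 4.4 and 4.5 adapt his arguments to order $k$ and to the boundary constraints. The new step is to prove that differential inequality for $\mathbf Ef(C_p)$, for all $n$, $k$ and convex $f$.

#### 1.2.2 Outline of Techniques

**Three-Bin Moves.** Changing $p$ while keeping both its total mass and $Q$ requires three bins. Given masses $a\ge b>c$, we raise $a$ and $c$ and lower $b$. We show that this cannot decrease $\mathbf Ef(C_p)$.

**From Convex to Stochastic Order.** After normalization, the effect of moving mass between two bins is the expectation of $f'$ at an explicit random point. The effect of a three-bin move is a difference of two such expectations. Since $f'$ is nondecreasing, it suffices to order the two random points stochastically.

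**Comparing Chords.** The basic measures in this comparison have an oscillating likelihood ratio. We partition the line into intervals on which the average ratio is the point where a chord of $i\mapsto\binom id$ reaches a fixed height. Convexity of that sequence makes these averages monotone.

### 1.3 Applications

#### 1.3.1 Application to Rényi Entropy Assessment

**Corollary 4 (Worst-Case Tails).** *Let $0<Q<1$, $B\sim\mathsf{Binom}(n,Q^{1/k})$, and let $j$ be an integer with $k\le j\le n$. With suprema over all discrete $p$ satisfying $Q(p)=Q$,*
$$\Pr[B<j]\le\sup_p\Pr\Big[C_p\le\tbinom{j-1}{k}\Big]\le e\,\Pr[B<j],$$
$$\Pr[B\ge j]\le\sup_p\Pr\Big[C_p\ge\tbinom jk\Big]\le 8^{k/2}\Pr[B\ge j].$$

The first line controls overestimation of entropy, the unsafe error in key derivation. Its constant does not depend on $k$.

**Remark (Dependence on the Order).** The second constant must be exponential in $k$. Take $j=k$ and uniform sources on growing alphabets with $nQ^{1/k}\to k/2$. Then $C_p$ tends to a Poisson variable of mean $(k/2)^k/k!\ge1/2$, while the limit of $\Pr[B\ge k]$ is at most $(e/4)^{k/2}$.

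It was shown in [16] that the estimator does not need the median trick. The next result limits what any modification of it could gain.

**Corollary 5 (Nearly Optimal Error Probabilities).** *Let $k=2$, $n\ge2$ and $0<Q_0<Q_1<1$. Suppose some $n$-sample test for distributions on $\mathbb N$ errs with probability at most $\alpha$ whenever $Q\le Q_0$, and at most $\beta$ whenever $Q\ge Q_1$. Then comparing $\tilde Q$ with a suitable randomized threshold has error probabilities at most $8\alpha$ and $e\beta$, respectively.*

#### 1.3.2 Application to Uniformity Testing

**Corollary 6 (Hardest Alternative).** *Let $k=2$ and $0<\epsilon\le m-1$. Let $p^*$ have one mass $\frac1m(1+\sqrt{\epsilon(m-1)})$ and $m-1$ equal remaining masses. If $p$ is a distribution on $m$ symbols with $\sum_x(p_x-1/m)^2\ge\epsilon/m$, then*
$$\mathbf Ef(\tilde Q_p)\le\mathbf Ef(\tilde Q_{p^*})\quad\text{for every convex nonincreasing }f.$$
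*In particular, $\Pr[\tilde Q_p\le t]\le\inf_{s>t}\mathbf E(s-\tilde Q_{p^*})_+/(s-t)$.*

A computation on one distribution therefore bounds the tester's error on the whole alternative. The same holds for Pearson's statistic for uniformity, which is an increasing affine function of $C_p$.

#### 1.3.3 Application to Multicollision Search

**Corollary 7 (Waiting Times).** *Let $\tau_p$ be the number of draws until some symbol has appeared $k$ times. In the setting of Theorem 1,*
$$\Pr[\tau_{p^\flat}>n]\le\Pr[\tau_p>n]\le\Pr[\tau_{p^\sharp}>n]\le\Pr[\mathsf{Binom}(n,Q^{1/k})<k].$$

### 1.4 Organization

Section 2 collects tools. Section 3 deduces Corollaries 4–7 from the main results. Section 4 proves Theorems 1 and 2 and Corollary 3, and does not depend on Section 3.

## 2 Preliminaries

For integers $i\ge0$ put
$$T_i\triangleq\binom ik,\qquad w_i\triangleq T_{i+1}-T_i=\binom id .$$
The sequence $w$ is nondecreasing and convex, and $w_0=0$. We write $V\le_{st}W$ if $\mathbf Eg(V)\le\mathbf Eg(W)$ for all nondecreasing $g$.

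### 2.1 Convex Order

We use Chebyshev's association inequality: under any probability measure on the line, a nondecreasing and a nonincreasing bounded function have nonpositive covariance.

For bounded variables with equal means, it suffices to check the convex order on the functions $y\mapsto(s-y)_+$. Thus, with $\Psi=\Lambda_q-\Lambda_p$, we have $p\preceq q$ if and only if $Q(p)=Q(q)$ and, for all $u\ge0$,
$$K(u)\triangleq\int_0^u(u^d-t^d)\Psi(t)\,dt=\int_u^\infty(t^d-u^d)\Psi(t)\,dt\ \ge0. \tag{2}$$
The two integrals agree because $\int\Psi=\int t^d\Psi=0$.

**Proposition 8 (Cut Criterion [12]).** *Suppose $Q(p)=Q(q)$ and there are no $t_1<t_2<t_3$ with $\Psi(t_1)<0$, $\Psi(t_2)>0$, $\Psi(t_3)<0$. Then $p\preceq q$.*

*Proof.* If $\Psi\ge0$, then $\Psi=0$. Otherwise let $I$ be the smallest closed interval containing $\{\Psi<0\}$. Then $\Psi\le0$ in the interior of $I$ and $\Psi\ge0$ outside $I$. Subtract from $\phi(t^d)$ the affine function of $t^d$ that agrees with it at the ends of $I$. This does not change $\int\phi(t^d)\Psi(t)\,dt$, and it makes the integrand nonnegative. ∎

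### 2.2 Tilted Binomial Sums

By a log-concave sequence we mean one with no internal zeros. The convolution of two such sequences is log-concave [11]. In particular, the distribution function and the tail function of a binomial variable are log-concave on $\mathbb Z$.

For $\rho\ge1$, let $J_\rho$ take the value $t\in\{0,\dots,d-1\}$ with probability proportional to $\rho^t$. Write $t^*=d-1-t$. For $k=2$ we have $J_\rho=0$, and the next lemma is trivial.

**Lemma 9 (Increasing the Tilt).** *Let $R\sim\mathsf{Binom}(M,\sigma)$, with $\sigma\ge1/2$, be independent of $J_\rho$, and let $L=M+d-1$. Then $|R+J_\rho-L/2|$ is stochastically nondecreasing in $\rho\ge1$.*

*Proof.* Fix $y\ge0$ and let $\chi(t)=\Pr[|R+t-L/2|\le y]$. We must show that $\mathbf E\chi(J_\rho)$ is nonincreasing in $\rho$. The sequence $\chi$ is log-concave, so its superlevel sets are intervals.

Suppose $t\ge t^*$. Then $\chi(t)=\Pr[R\in I]$ for an interval $I$ centered at $L/2-t\le M/2$, and $\chi(t^*)=\Pr[R\in M-I]$. Every $i\in I\setminus(M-I)$ satisfies $i<M/2$, and hence $\Pr[R=i]\le\Pr[R=M-i]$. Therefore $\chi(t)\le\chi(t^*)$.

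It follows that each nonempty superlevel set of $\chi$ in $\{0,\dots,d-1\}$ has the form $\{u,\dots,v\}$ with $u+v\le d-1$. For $\rho=e^{2x}$ with $x>0$,
$$\Pr[u\le J_\rho\le v]=e^{(u+v-d+1)x}\,\frac{\sinh((v-u+1)x)}{\sinh(dx)} .$$
Both factors are nonincreasing in $x$, the second because $x\coth x$ is increasing. Integrating over the levels of $\chi$ proves the claim. ∎

## 3 Applications

For $k\le j\le n$ define
$$\psi_j(c)\triangleq\min\Big(1,\frac{(c-T_{j-1})_+}{T_j-T_{j-1}}\Big).$$
We pass from the convex order to tails using hinge functions and log-concavity, following Pinelis [13] and Bentkus [3].

**Proof of Corollary 4.** The lower bounds follow from the limit in Corollary 3. For the upper bounds we prove the stronger inequalities
$$\mathbf E[1-\psi_j(C_p)]\le e\Pr[B<j],\qquad \mathbf E\psi_j(C_p)\le8^{k/2}\Pr[B\ge j]. \tag{3}$$

*Lower tail.* Put $G(i)=\Pr[B\le i]$, $\rho=G(j-1)/G(j)\in(0,1)$ and $\gamma=\rho/(1-\rho)$. Log-concavity gives $G(i)\le G(j-1)\rho^{j-1-i}$ for all $i$. Let $s=\lfloor\gamma\rfloor+1$ and $r=j-1+s$. Since $1-\psi_j(c)\le(T_r-c)_+/(T_r-T_{j-1})$, Corollary 3 gives
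$$\mathbf E[1-\psi_j(C_p)]\le\frac{\mathbf E(T_r-T_B)_+}{T_r-T_{j-1}}\le G(j-1)\,\frac{\sum_{i=0}^{r-1}w_i\rho^{j-1-i}}{\sum_{i=r-s}^{r-1}w_i}.$$
Let $\delta=\gamma-\lfloor\gamma\rfloor$. Each coefficient $\rho^{j-1-i}$ is at most $(1+1/\gamma)^{s-1}\le e^{1-\delta/\gamma}\le e$. The sum of the coefficients is at most
$$e^{1-\delta/\gamma}(1+\gamma)=e^{1-\delta/\gamma}\,s\,(1+\delta/s)\le es,$$
because $\gamma<s$. As $w$ is nonnegative and nondecreasing, the last numerator is at most $e$ times its denominator.

*Upper tail.* Now put $G(i)=\Pr[B\ge i]$, $\rho=G(j)/G(j-1)$ and $\gamma=\rho/(1-\rho)$. Then $G(i)\le G(j)\rho^{i-j}$ for all $i$. For an integer $1\le s\le j$ and $r=j-s$, we have $\psi_j(c)\le(c-T_r)_+/(T_j-T_r)$. By Corollary 3, Vandermonde's identity and $\sum_{t\ge1}\binom{t-1}{l-1}\rho^t=\gamma^l$,
$$\frac{\mathbf E\psi_j(C_p)}{G(j)}\le\frac{\rho^{-s}\sum_{t\ge1}w_{r+t-1}\rho^t}{T_{r+s}-T_r}=\Big(1+\frac1\gamma\Big)^s\,\frac{\sum_{l=1}^k\binom r{k-l}\gamma^l}{\sum_{l=1}^k\binom r{k-l}\binom sl}. \tag{4}$$

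If $\gamma\le1$, take $s=1$. Then $r\ge k-1$, so $\binom r{k-l}\le\binom r{k-1}\binom{k-1}{l-1}$. Hence (4) is at most $(1+\gamma)^k\le2^k$.

If $\gamma>1$, take $s=\lceil k\gamma\rceil\le k(\gamma+\frac12)$. The function $(1+1/\gamma)^{\gamma+1/2}$ is decreasing, so $\rho^{-s}\le8^{k/2}$. When $s\le j$, use (4) together with $\binom sl\ge(s/l)^l\ge\gamma^l$. When $s>j$, we already have $1=G(0)\le G(j)\rho^{-j}\le8^{k/2}G(j)$. ∎

**Proof of Corollary 5.** For $i=0,1$ and large $m$, take the source $(u,v,\dots,v)$ on $m$ symbols with collision probability $Q_i$, and place its heavy symbol uniformly at random. Both sample laws are invariant under permutations of symbols and of positions. So the multiset of nonzero loads is a sufficient statistic, and it takes finitely many values.

As $m\to\infty$, this multiset converges in law to $\{\max(B_i,1),1,\dots,1\}$, where $B_i\sim\mathsf{Binom}(n,\sqrt{Q_i})$; see the proof of Corollary 3. Passing to a subsequence of the induced tests, we obtain a test between $\max(B_0,1)$ and $\max(B_1,1)$ with errors at most $\alpha$ and $\beta$.

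These two laws have a monotone likelihood ratio. By the Neyman–Pearson lemma, some mixture of the tests $\mathbb I(\max(B,1)\ge j)$, $1\le j\le n+1$, does at least as well. Replace the $j$-th test by the one that reports $Q\ge Q_1$ with probability $\psi_j(C_p)$, where $\psi_1=1$ and $\psi_{n+1}=0$. This is a randomized threshold test. Its error bounds follow from (3), which is trivial for $Q=1$, and from monotonicity of binomial tails in the success probability. ∎

**Proof of Corollary 6.** The hypothesis says that $Q(p)\ge(1+\epsilon)/m=Q(p^*)$. By Theorem 1 we may assume $p=(u,v,\dots,v)$. This source arises from $p^*$ by moving mass from lighter bins to the heaviest one. Condition on the loads of the bins not involved in such a move. By identity (6) below, the move cannot increase $\mathbf Ef(\tilde Q)$ when $f$ is nonincreasing. The tail bound is Markov's inequality. ∎

**Proof of Corollary 7.** We have $\Pr[\tau_p>n]=\mathbf E(1-C_p)_+$. Apply Theorem 1 and Corollary 3. ∎

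## 4 Proof of Main Result

Fix a convex $f$ and let $g$ be its right derivative, which is nondecreasing.

### 4.1 Moving Mass Between Two Bins

For three bins with masses $a,b,c$, define
$$F(a,b,c)\triangleq\sum_{i+j+l=n}\frac{a^ic^jb^l}{i!\,j!\,l!}\,f(T_i+T_j+T_l).$$
When $a+b+c=1$, this equals $\mathbf Ef(C_{(a,b,c)})/n!$.

For integers $i>j\ge0$, define the possibly empty *cell*
$$I_{i,j}\triangleq[T_i+T_{j+1},\,T_{i+1}+T_j)=T_i+T_j+[w_j,w_i).$$
For $j\ge1$, the cell $I_{i+1,j-1}$ begins where $I_{i,j}$ ends.

For integers $r,s\ge0$, let $\mu_{r,s}$ be the measure with density $1/(i!\,j!)$ on each cell $I_{i,j}$ with
$$i+j=r+s+1,\qquad 0\le j\le\min(r,s),$$
and density zero elsewhere. Its mass $A_{r,s}$ is positive exactly when $r+s\ge d-1$. In that case let $Y_{r,s}$ have law $\mu_{r,s}/A_{r,s}$.

The law of $Y_{r,s}$ is symmetric in $r$ and $s$. Decreasing $\min(r,s)$ with $r+s$ fixed conditions it on an upper tail. Hence
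$$\text{for fixed }r+s,\quad Y_{r,s}\text{ is stochastically nondecreasing in }|r-s|. \tag{5}$$

**Proposition 10 (Derivative as an Expectation).** *Let $n\ge k$, $a>c>0$ and $b\ge0$. Let $(R_a,R_b,R_c)$ be multinomial with $n-k$ trials and probabilities proportional to $(a,b,c)$, and let $J=J_{a/c}$. Take this vector, $J$ and the family $(Y_{r,s})$ independent. Then*
$$D_{ac}\triangleq\frac{\partial_aF-\partial_cF}{a^d-c^d}=\frac{(a+b+c)^{n-k}}{d!\,(n-k)!}\;\mathbf E\,g\big(Y_{R_a+J,\,R_c+J^*}+T_{R_b}\big).$$

*Proof.* Differentiate and pair the terms $(i,j)$ and $(j,i)$:
$$\partial_aF-\partial_cF=\sum_{\substack{i+j+l=n-1\\ i>j}}\frac{(a^ic^j-a^jc^i)\,b^l}{i!\,j!\,l!}\int_{I_{i,j}}g(y+T_l)\,dy .$$
We have $a^ic^j-a^jc^i=(a-c)\sum a^rc^s$, where the sum is over $r+s=i+j-1$ with $r,s\ge j$. This gives the polynomial identity
$$\partial_aF-\partial_cF=(a-c)\sum_{r+s+l=n-2}\frac{a^rc^sb^l}{l!}\int g(y+T_l)\,\mu_{r,s}(dy). \tag{6}$$
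The same pairing, with the integral over each cell replaced by the cell's length, gives
$$(a-c)\sum_{r,s}A_{r,s}a^rc^s=\sum_{i,j}\frac{a^ic^j}{i!\,j!}(w_i-w_j)=\frac{a^d-c^d}{d!}\,e^{a+c}.$$
Since $a^d-c^d=(a-c)\sum_{t=0}^{d-1}a^tc^{t^*}$, we obtain
$$A_{r,s}=\frac1{d!}\sum_{t=0}^{d-1}\frac1{(r-t)!\,(s-t^*)!},$$
where terms with a negative argument are zero.

Write each nonzero integral in (6) as $A_{r,s}\,\mathbf Eg(Y_{r,s}+T_l)$, substitute this formula, and divide by $a^d-c^d$. The index $t$ receives the law of $J_{a/c}$. The indices $(r-t,\,l,\,s-t^*)$ sum to $n-k$ and receive the multinomial weights. ∎

### 4.2 Adding One Sample to a Bin

**Lemma 11 (Shift Inequality).** *If $r+s\ge d-1$, then*
$$Y_{r,s}+w_{r+1}\le_{st}Y_{r+1,s}.$$

*Proof.* Put $\omega=w_{r+1}$ and $\mu=\mu_{r+1,s}$, and let $\nu$ be $\mu_{r,s}$ shifted right by $\omega$. The supports of $\mu$ and $\nu$ are intervals beginning at $T_{r+2}+T_{s+1}$. The support of $\nu$ ends at $T_{r+s+2}+\omega$, which is at most $T_{r+s+3}$, the end of the support of $\mu$. So $\nu$ has a density with respect to $\mu$.

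*Step 1: the density on one cell.* A cell $I_{i,j}$ of $\mu$ has $i+j=r+s+2$ and $j\le\min(r+1,s)$. Hence $j\le r+1\le i-1$, and so $w_j\le\omega\le w_{i-1}$. Split the cell at the point $T_i+T_j+\omega$.

- The left part is empty if $j=r+1$. Otherwise, shifted back by $\omega$, it is $[T_i+T_{j+1}-\omega,\,T_i+T_j)$. This lies in the cell $I_{i-1,j}$ of $\mu_{r,s}$, because $\omega\le w_{i-1}$.
- The right part, shifted back, is $[T_i+T_j,\,T_{i+1}+T_j-\omega)$. If $j\ge1$, this lies in the cell $I_{i,j-1}$ of $\mu_{r,s}$, because $\omega\ge w_{j-1}$. If $j=0$, it lies beyond the last cell of $\mu_{r,s}$.

Thus $d\nu/d\mu$ equals $i$ on the left part and $j$ on the right part. In particular, it is nonincreasing within each cell.

*Step 2: averages over cells.* On a nonempty cell, the average of $d\nu/d\mu$ is
$$\eta_{i,j}=\frac{i\,(\omega-w_j)+j\,(w_i-\omega)}{w_i-w_j}\in[j,i].$$
This is the abscissa at which the chord from $(j,w_j)$ to $(i,w_i)$ reaches height $\omega$.

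If $j\ge1$, the next cell to the right is $I_{i+1,j-1}$, which is also nonempty. Its chord has positive slope, and by convexity of $w$ it lies on or above the previous chord on $[j,i]$. It therefore reaches height $\omega$ no later, so $\eta_{i+1,j-1}\le\eta_{i,j}$. Hence the step function $\eta$ that equals $\eta_{i,j}$ on $I_{i,j}$ is nonincreasing on the whole support of $\mu$.

*Step 3: the comparison.* Let $\varphi$ be nondecreasing. Apply Chebyshev's inequality first within each cell, and then on the whole support:
$$\int\varphi\,d\nu\le\int\varphi\,\eta\,d\mu\le\frac{\int\eta\,d\mu}{A_{r+1,s}}\int\varphi\,d\mu .$$
Since $\int\eta\,d\mu=A_{r,s}$, this is the claim. ∎

### 4.3 Comparison in Three Bins

**Lemma 12 (Three-Bin Inequality).** *For $a\ge b>c>0$ and every $n\ge0$,*
$$\frac{\partial_aF-\partial_cF}{a^d-c^d}\ \ge\ \frac{\partial_bF-\partial_cF}{b^d-c^d}.$$

*Proof.* If $n<k$, then $F$ depends only on $a+b+c$ and both sides vanish. Let $n\ge k$, and put $J=J_{a/c}$ and $H=J_{b/c}$, both independent of the other variables. By Proposition 10 and the symmetry of $F$, it suffices to prove
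$$Y_{R_b+H,\,R_c+H^*}+T_{R_a}\ \le_{st}\ Y_{R_a+H,\,R_c+H^*}+T_{R_b}\ \le_{st}\ Y_{R_a+J,\,R_c+J^*}+T_{R_b}. \tag{7}$$

For the first inequality, condition on $H=t$, on $R_c$, and on the unordered pair $\{R_a,R_b\}=\{u,v\}$. The case $u=v$ is trivial, so let $u>v$, and put $s=R_c+t^*$. We have
$$w_{v+t+1}+\dots+w_{u+t}\ \ge\ w_v+\dots+w_{u-1}=T_u-T_v.$$
Since $v+t+s\ge d-1$, repeated use of Lemma 11 gives
$$Y_{v+t,s}+T_u\le_{st}Y_{u+t,s}+T_v .$$
The middle variable in (7) has the larger of these two laws when $R_a=u$, while the left variable has it when $R_a=v$. The conditional odds of $R_a=u$ against $R_a=v$ are $(a/b)^{u-v}\ge1$. This proves the first inequality.

For the second, condition on $R_b$ and put $M=n-k-R_b$. Then $R_a\sim\mathsf{Binom}(M,a/(a+c))$, and on both sides the two indices of $Y$ sum to $L=M+d-1$. Since $1\le b/c\le a/c$, Lemma 9 gives
$$|R_a+H-L/2|\le_{st}|R_a+J-L/2|.$$
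Now apply (5). ∎

**Corollary 13 (Local Move).** *Let a distribution $\pi$ have three coordinates $a\ge b>c\ge0$. Keep the others fixed, and evolve these three by*
$$\dot a=b^d-c^d,\qquad\dot b=c^d-a^d,\qquad\dot c=a^d-b^d .$$
*For a short time, $\pi$ remains a distribution with the same $Q$, and $\mathbf Ef(C_\pi)$ does not decrease. Moreover $b$ strictly decreases, while $a$, $c$ and $\sum_x\pi_x^{2d+1}$ strictly increase.*

*Proof.* The equations preserve $a+b+c$ and $a^k+b^k+c^k$. Initially $\dot a>0>\dot b$. So at small positive times $a>b$, hence $\dot c>0$ and $a>b>c>0$. The derivative of $\sum_x\pi_x^{2d+1}$ is then
$$(2d+1)(a^d-b^d)(a^d-c^d)(b^d-c^d)>0.$$

Condition on the loads of all other bins, whose joint law does not change along the flow. The conditional expectation of $f(C_\pi)$ is a constant positive multiple of $F(a,b,c)$, with $f$ translated and $n$ replaced by the number of remaining samples. By Lemma 12,
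$$\dot F=(a^d-c^d)(b^d-c^d)(D_{ac}-D_{bc})\ge0. \qquad∎$$

### 4.4 Assembling Local Moves

**Proof of Theorem 2.** Pad $p$ and $q$ with zeros to a common length $m$. Consider the distributions $\pi$ on $m$ symbols with
$$\pi\preceq q,\qquad\mathbf Ef(C_\pi)\ge\mathbf Ef(C_p).$$
They form a compact set containing $p$. Choose $\pi$ in this set to maximize $\sum_x\pi_x^{2d+1}$. It suffices to show that $\Psi=\Lambda_q-\Lambda_\pi$ vanishes, since then $\pi$ is a rearrangement of $q$.

Suppose it does not. The function $\Psi$ is an integer-valued, right-continuous step function. Its upward jump at any point is at most the number of coordinates of $\pi$ equal to that point. Let $K\ge0$ be as in (2).

*Finding three coordinates.* Let $c=\min\{t\ge0:\Psi(t)\ne0\}$. The first formula in (2) forces $\Psi(c)>0$, so $K>0$ just to the right of $c$. The number $c$ is a coordinate of $\pi$. For $c>0$ this is because $\Psi$ jumps upward there, and for $c=0$ it is because $\Lambda_\pi(0)<\Lambda_q(0)\le m$.

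Let $z$ be the first zero of $K$ to the right of $c$. It exists because $K(1)=0$. Since $K$ has a minimum at $z$, we have $0=K'(z)=dz^{d-1}\int_0^z\Psi$. Consequently $\Psi(t_0)<0$ for some $t_0\in(c,z)$.

The identities $\int_0^z\Psi=0$ and $K(z)=0$ also give $K(u)=\int_u^z(t^d-u^d)\Psi(t)\,dt$ for $u<z$. As $K>0$ on $(c,z)$, it follows that $\Psi>0$ just to the left of $z$. So $\Psi$ rises by at least two in $(t_0,z)$, and $\pi$ has two coordinates $b\le a$ in that interval.

*Moving them.* Choose $\varepsilon>0$ such that $\Psi\ge1$ on $[c,c+\varepsilon]$ and $a<z-\varepsilon$. Note that $c+\varepsilon<t_0<b$. Apply Corollary 13 for a short time. We obtain $\hat\pi$ with coordinates $\hat a,\hat b,\hat c$, where $\hat a<z-\varepsilon$, and
$$\hat\Psi\triangleq\Lambda_q-\Lambda_{\hat\pi}=\Psi-\mathbb I_{[c,\hat c)}+\mathbb I_{[\hat b,b)}-\mathbb I_{[a,\hat a)} .$$
The corresponding function $\hat K$ is nonnegative:

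- On $[0,c+\varepsilon]$ we have $\hat\Psi\ge0$, so the first formula in (2) gives $\hat K\ge0$.
- On $[z-\varepsilon,\infty)$, the second formula gives $\hat K=K$.
- On $[c+\varepsilon,z-\varepsilon]$, $K$ has a positive minimum, and $\hat K\to K$ uniformly as the running time tends to zero.

Thus $\hat\pi\preceq q$. By Corollary 13, $\hat\pi$ lies in our compact set and has a larger value of $\sum_x\hat\pi_x^{2d+1}$. This contradicts the choice of $\pi$. ∎

### 4.5 Identifying the Extremal Sources

**Proof of Theorem 1.** We first show that the two sources exist. Consider two continuous paths of distributions:

- For $v\in[0,1/m]$, give every symbol mass $v$, then raise symbols to $h$ one at a time until the total is one.
- For $u'\in[1/m,h]$, start from zero and raise symbols to $u'$ one at a time until the total is one.

Each path joins the uniform distribution to the vector of the form $(h,\dots,h,u,0,\dots,0)$. By convexity of $t^k$, these endpoints minimize and maximize $\sum_xp_x^k$ subject to $\max_xp_x\le h$. So each path meets $\mathcal P$, which gives $p^\sharp$ and $p^\flat$.

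Now let $p\in\mathcal P$. By Theorem 2 and Proposition 8, it suffices to rule out the sign pattern $-,+,-$ at points $t_1<t_2<t_3$ for the following two functions.

- For $\Psi=\Lambda_{p^\sharp}-\Lambda_p$, negative values occur only in $[v,h)$. On that interval $\Lambda_{p^\sharp}$ drops by at most one. So $\Psi$ cannot fall by two between $t_2$ and $t_3$.
- For $\Psi=\Lambda_p-\Lambda_{p^\flat}$, negative values occur only in $[0,u')$. On that interval $\Lambda_{p^\flat}$ drops by at most one. So $\Psi$ cannot rise by two between $t_1$ and $t_2$.

Hence $p^\flat\preceq p\preceq p^\sharp$. ∎

**Proof of Corollary 3.** For finitely supported $p$, apply Theorem 1 with $h=1$ and let $m\to\infty$. In $p^\sharp=(u,v,\dots,v)$ we have $v\le1/m$, so $u^k=Q-(m-1)v^k\to Q$. The probability that some light symbol occurs twice is at most $n^2/m$. Thus $C_{p^\sharp}$ converges in law to $\binom Bk$. All these variables lie in $[0,\binom nk]$, so the inequality passes to the limit.

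For countably supported $p$, truncate and renormalize. Both sides of $\mathbf Ef(C_p)\le\mathbf Ef(\binom Bk)$ are continuous in $p$ under total variation. ∎

## 5 Conclusion

We have identified the best and the worst source for the collision estimator under constraints on collision probability, alphabet size and min-entropy. The same two sources are extremal for every sample size and every convex loss.

We leave two questions open. The first is whether the constants in Corollary 4 can be replaced by one sufficiently far from the mean. The second is whether, for $k=2$, fixing $\sum_xp_x^3$ as well leads to a similar theorem for functions with nonnegative third derivative.

## References

[1] J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inform. Theory* 63, 2017.

[2] A. Adibi, P. Krysta. Tight sample bounds for Rényi and min-entropy estimation. arXiv:2607.16966, 2026.

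[3] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.* 32, 2004.

[4] Z. Brady. Inequalities and higher order convexity. arXiv:1108.5249, 2011.

[5] V. Cîrtoaje. The equal variable method. *J. Inequal. Pure Appl. Math.* 8, 2007.

[6] A. Cohen, H. B. Sackrowitz. Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. *Ann. Statist.* 3, 1975.

[7] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Collision-based testers are optimal for uniformity and closeness. *Chicago J. Theoret. Comput. Sci.*, 2019.

[8] E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

[9] P. Harremoës, F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inform. Theory* 47, 2001.

[10] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.

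[11] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[12] S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

[13] I. Pinelis. Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*, 1998.

[14] Y. Rinott. Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel J. Math.* 15, 1973.

[15] E. Schulte-Geers. On (multi)-collision times. arXiv:1402.5547, 2014.

[16] M. Skorski. Concentration bounds for the collision estimator. arXiv:2006.07366, 2020.

[17] M. Skórski. Birthday estimators are uniformly optimal for Rényi entropy. arXiv:2610.28581, 2026.

[18] M. J. Wiener. Bounds on birthday attack times. Cryptology ePrint Archive 2005/318.
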